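# Existence of a Continuous Efficient Rule for an Interval Multiple Objective Linear Programming Problem Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous efficient rule of an interval multiple objective linear programming (IMOLP) problem assigns an efficient solution to every choice of the data, continuously in the data. We consider rational problems with an exact constraint matrix, non-empty bounded feasible sets, $k$ objectives, and at most $p$ interval coefficients in the objectives and the right-hand side. We prove that the existence of such a rule is decidable if and only if $k\le 2$ or $p\le 2$. In particular, no algorithm decides it for three objectives, exact constraints and three interval coefficients. Undecidability persists when every objective coefficient is slightly widened, and there is no computable bound on the Lipschitz constant that a rule may need. For $k\le2$ or $p\le2$ we give a necessary and sufficient condition for existence and find all solutions that are values of continuous efficient rules.

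**Keywords:** interval multiple objective linear programming; possibly efficient set; continuous selection; undecidability

**MSC:** 90C29; 90C31; 54C65; 03D35

## 1. Introduction

A multiple objective linear programming (MOLP) model is often built when only bounds on its coefficients are known. A decision is taken from estimates within these bounds and is adjusted when the estimates are revised. One wants the decision to remain efficient, and small revisions to cause small adjustments. We ask whether a method can tell when both requirements can be met. Inequalities between matrices are understood entrywise.

In the notation of Tu [22], an interval MOLP (IMOLP) problem is

$$\text{“maximize” } Cx, \tag{1}$$
$$Ax\le b, \tag{2}$$
$$C\in IC,\quad A\in IA,\quad b\in ib, \tag{3}$$

where $IC=\{C\mid \underline C\le C\le\overline C\}$ is a $k\times n$ interval matrix, $IA$ is an $m\times n$ interval matrix and $ib$ is an interval vector. Throughout the paper we assume that all endpoints are rational, that $IA$ consists of one matrix $A$, and that $L(b)=\{x\mid Ax\le b\}$ is non-empty and bounded for every $b\in ib$. An *interval coefficient* is an entry whose interval has positive width.

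A point $x\in L(b)$ is *efficient* for $(C,b)$ if no $x'\in L(b)$ has $Cx'\ge Cx$ and $Cx'\ne Cx$. These points form the set $E(C,b)$, and the union of all sets $E(C,b)$ is the *possibly efficient set*. A *continuous efficient rule* is a continuous map $f:IC\times ib\to R^n$ with $f(C,b)\in E(C,b)$ for all $(C,b)$. When $b$ is exact, the constant rules are the necessarily efficient solutions studied by Bitran [2]. We denote by $\mathrm{CER}(k,p)$ the problem of deciding whether a continuous efficient rule exists, for instances with $k$ objectives and at most $p$ interval coefficients. The sizes $m$ and $n$ are unrestricted.

Possibly and necessarily efficient solutions are treated in Inuiguchi and Sakawa [10] and surveyed by Oliveira and Antunes [15]. To avoid solving a new problem whenever the data change, Tu [20,21] gives one formula for the efficient sets of all right-hand sides. In [22] he obtains the possibly efficient set for interval $C$ and $b$. This set contains the candidate decisions, but it does not show whether one can pass between them continuously. Hardness results for related questions are due to Hladík [8], Garajová and Hladík [6], and Rada et al. [17]. Possible and necessary efficiency are first-order statements about real numbers, so they are always decidable.

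The stability of efficient sets is studied by Naccache [14], Tanino and Sawaragi [18] and Luc [11]. Thuan and Luc [19] represent the efficient set of a parametric MOLP problem locally, on an open dense set of parameters. Michael's selection theorem [13] does not give a global rule, since $E(C,b)$ need be neither convex nor lower semicontinuous in $C$.

The closest undecidability results come from other fields. The extension problem for maps between finite complexes is undecidable, and Čadek et al. [4] prove this for simply connected targets by encoding Diophantine equations in homotopy classes. We follow that general idea. We use the encoding of arithmetic by word equations due to Büchi and Senger [3], in the form for free groups given by Ciobanu and Garreta [5]. The difficulty here is that the data range over a three-dimensional box, each efficient set is contractible, and three objectives leave only two dimensions of trade-off.

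In this paper we prove that $\mathrm{CER}(k,p)$ is undecidable when $k\ge3$ and $p\ge3$ (Theorem 2.5) and decidable in all other cases (Theorem 2.10). The same boundary holds for finding all solutions that are values of continuous efficient rules (Corollary 2.11).

## 2. Finding a Continuous Efficient Rule of IMOLP Problem (1)-(3)

We use the following known results.

- **(F1)** No algorithm decides whether a finite system of equations of the forms $x=1$, $x+y=z$, $xy=z$ has an integer solution [12].
- **(F2)** The truth of a first-order sentence over the reals with real algebraic coefficients is decidable. A compact set defined by such a formula has a computable triangulation in which finitely many given subsets of the same kind are unions of open simplices [1].
- **(F3)** For a fixed matrix $G$, the polyhedron $\{x\mid Gx\le h\}$ is Lipschitz continuous in the Hausdorff distance, on the set of $h$ for which it is non-empty [9]. Hence a finite maximum of a fixed linear function over it is continuous in $h$, and its Euclidean nearest point to $x^0$ is continuous in $(h,x^0)$.

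For fundamental groups and simplicial approximation we refer to [7]. The following example shows the mechanism behind the negative result.

**Example.** For $t\in[-2,2]$, maximize $s$ and $tz+u_1-u_2-s$ subject to
$$0\le u_1\le 1-s,\qquad 0\le u_2\le s,\qquad z=u_1+u_2 .$$
For fixed $s$, the best value of the second objective is strictly decreasing in $s$. So a point is efficient exactly when $u$ maximizes $(t+1)u_1+(t-1)u_2$ for its own $s$. As $t$ passes $-1$, $u_1$ switches from $0$ to $1-s$. As $t$ passes $1$, $u_2$ switches from $0$ to $s$. Continuous efficient rules therefore correspond to continuous functions $s:[-2,2]\to[0,1]$ with $s(-1)=1$ and $s(1)=0$. Rules exist, although no solution is necessarily efficient.

### 2.1. A General Case

We pass from Diophantine equations to word systems, then to labelled complexes, then to conditions along planes in a box, and finally to IMOLP problems.

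Let $F$ be the free group on $\alpha,\beta$. Let $\rho_0$ be the identity of $F$, let $\rho_1$ be the endomorphism that deletes $\beta$, and let $\rho_2$ be the one that deletes $\alpha$. A *word system* is a non-empty finite list of conditions $\rho(r)=1$. Here $\rho\in\{\rho_0,\rho_1,\rho_2\}$, and $r$ is a non-empty word in $\alpha$, $\beta$, unknown elements of $F$, and their inverses. The next property is known [3,5], and we include a short proof.

**Property 2.1.** *Solvability of word systems is undecidable.*

**Proof.** Let $|X|_\alpha$ and $|X|_\beta$ be the exponent sums of $X\in F$. Conditions with $\rho_1$ express all linear equations with integer coefficients among $\alpha$-sums, and conditions with $\rho_2$ do so for $\beta$-sums. Represent each integer unknown $x$ in (F1) by $|X|_\alpha$. For each equation $xy=z$ introduce unknowns $U,V,W$ and require
$$UW=WU,\qquad V\alpha\beta=\alpha\beta V,$$
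$$|U|_\alpha=x,\quad |U|_\beta=1,\quad |V|_\alpha=y,\quad |W|_\alpha=z,\quad |W|_\beta=|V|_\beta .$$
Commuting elements of a free group are powers of one element, so their vectors of exponent sums are linearly dependent. This gives $|V|_\beta=y$ and then $xy=z$. Conversely, if $xy=z$, take $U=\alpha^x\beta$, $V=(\alpha\beta)^y$ and $W=U^y$. □

Let $K$ be a two-dimensional simplicial complex with vertices $1,\dots,N$. A *labelling* assigns $w(u,v)\in F$ to each oriented edge, with $w(v,u)=w(u,v)^{-1}$. The label of a walk is the product of the labels of its edges. Define $\gamma^+,\gamma^-\in F^N$ by $\gamma^+_1=\alpha^{-1}$ and $\gamma^-_N=\beta^{-1}$, all other components being $1$.

**Property 2.2.** *From a word system one can construct a complex $K$, a map $\rho_\tau\in\{\rho_0,\rho_1,\rho_2\}$ for each triangle $\tau$, and a partition of the edges into trees $B_1,\dots,B_M$ with $M\ge3$, such that:*

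*(a) if two vertices of a triangle lie in $B_i$, then so does the edge between them;*

*(b) the system is solvable if and only if some labelling satisfies*
$$\rho_\tau\big(w(u,v)\,w(v,v')\,w(v',u)\big)=1\quad\text{for every triangle }\tau=\{u,v,v'\}, \tag{4}$$
$$w(u,v)=(\gamma^+_u)^{-1}\gamma^+_v\ \text{ on } B_1,\qquad w(u,v)=(\gamma^-_u)^{-1}\gamma^-_v\ \text{ on } B_M. \tag{5}$$

**Proof.** Start with five vertices, which will be numbered $1,2,3,4,N$. Let $B_1$ join $3$ to $1,2,N$, and let $B_M$ join $4$ to $1,2,N$. Under (5), the closed walks $3,2,4,1,3$ and $3,N,4,2,3$ have labels $\alpha$ and $\beta$. For each unknown add a cycle through $3$ and two new vertices. The label of this cycle represents the unknown and can be any element of $F$.

The word in a condition $\rho(r)=1$ now gives a closed walk $u_0,\dots,u_l=u_0$ with $l\ge3$. Add new vertices $z,z_0,\dots,z_{l-1}$, put $z_l=z_0$, and add the triangles
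$$\{u_i,u_{i+1},z_i\},\qquad\{z_i,z_{i+1},u_{i+1}\},\qquad\{z,z_i,z_{i+1}\}\qquad(0\le i<l),$$
all with $\rho_\tau=\rho$. Do this for every condition. Each edge outside $B_1$ and $B_M$ forms a tree by itself. No edge was added between the first five vertices, so (a) holds.

The triangles of a condition are the image of a triangulated disc bounded by its walk. Hence (4) implies $\rho(r)=1$. Conversely, suppose that the edges of the walk are labelled and $\rho(r)=1$. For $0\le i<l$ put
$$w(u_i,z_i)=1,\qquad w(z_i,u_{i+1})=w(z_i,z_{i+1})=w(u_i,u_{i+1}),$$
and let $w(z,z_i)$ be the label of $u_0,\dots,u_i$. The boundary of $\{z,z_{l-1},z_0\}$ then has label $r$, and the boundaries of the other triangles have label $1$. This proves (b). □

A *plane problem* consists of the following rational data:

- a box $T\subset R^3$ and a rectangle $D\subset R^2$;
- finitely many affine functions $\ell_i$, each taking both signs on $T$, with zero sets $Z_i\subset T$;
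- non-empty sets $Y_i\subseteq D$, each a finite union of closed, possibly degenerate, rectangles.

A *solution* is a continuous map $g:T\to D$ with $g(Z_i)\subseteq Y_i$ for all $i$.

The complex $K$ need not embed in $R^3$, and each condition of a plane problem applies along a whole plane. We therefore let the three coordinates of $T$ list the triangles, the trees and the vertices of $K$. The incidences of $K$ are recorded in the sets $Y_i$.

**Property 2.3.** *From a word system one can construct a plane problem that has a solution if and only if the system is solvable.*

**Proof.** *Construction.* Take $K$ from Property 2.2, with triangles $\tau_1,\dots,\tau_J$. Put
$$T=[-2,J+1]\times[0,M+1]\times[0,N+1],\qquad D=[0,N+1]\times[-3,3].$$
For a set $S$ of vertices define the comb
$$H^+(S)=([1,N]\times\{1\})\cup(S\times[1,2]),$$
which consists of a *bar* and *teeth*. Let $H^-(S)$ be its mirror image in the horizontal axis. Put
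$$H(\rho_1,S)=H^+(S),\qquad H(\rho_2,S)=H^-(S),\qquad H(\rho_0,S)=H^+(S)\cup H^-(S).$$
For a vertex $v$ let $G_v=\{v\}\times([-3,-2]\cup[2,3])$. For a set $H$, let $Y(H)$ consist of the points of $D$ at distance at least $1/4$ from $H$ in the maximum norm. Writing a triangle or a tree for its vertex set, we impose the following conditions.

| Plane | Set assigned to it |
|---|---|
| $t_1=j$, for $j=1,\dots,J$ | $Y(H(\rho_{\tau_j},\tau_j))$ |
| $t_2=i$, for $i=1,\dots,M$ | $Y(H(\rho_0,B_i))$ |
| $t_3=v$, for $v=1,\dots,N$ | $Y(G_v)$ |
| $t_1+t_2=-1/2$ | the point $q^+=(3/2,\,3)$ |
| $t_1-t_2=-M-3/2$ | the point $q^-=(N-1/2,\,-3)$ |

We call $t_3$ the *height*. Inside $T$, each of the last two planes meets only one other vertical plane, namely $t_2=1$ and $t_2=M$ respectively, and it does so at $t_1=-3/2$.

Let $o=(0,0)$. Identify $\alpha$ and $\beta$ with the counterclockwise boundary loops, based at $o$, of the upper and lower halves of $D$. Let $\Phi$ be the union of these loops. It lies in every set of the first two rows of the table.

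Let $\pi^+_v$ be the path from $o$ to $q^+$ that follows $\alpha$ forwards if $v=1$ and backwards otherwise. Let $\pi^-_v$ be the path from $o$ to $q^-$ that follows $\beta$ forwards if $v=N$ and backwards otherwise. Then
$$\pi_v^\pm\ \text{ lies in }\ \Phi\cap Y(G_v),\qquad \pi^\pm_u(\pi^\pm_v)^{-1}\ \text{ represents }\ (\gamma^\pm_u)^{-1}\gamma^\pm_v. \tag{6}$$

*A solution gives a labelling.* Let $D_0,D_1,D_2$ be $D$ with both bars, the upper bar and the lower bar removed, respectively. Then $\pi_1(D_c,o)=\rho_c(F)$, and the inclusion $D_0\subseteq D_c$ induces $\rho_c$. Obtain $R_v^c$ from $D_c$ by also removing, for each removed bar, the segment from its point $(v,\pm1)$ to $(v,\pm3)$. The set $R^c_v$ is simply connected and contains $o$. Also $R^0_v\subseteq R^c_v$.

A path in $D_c$ from $R^c_u$ to $R^c_v$ has a well-defined *class* in $\rho_c(F)$, obtained by joining its ends to $o$ inside these two sets. Classes multiply under concatenation. They are invariant under homotopies in $D_c$ that keep the ends in the two sets.

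Let $g$ be a solution. Let $\omega_{uv}(t_1,t_2)$ be the image under $g$ of the vertical segment from $(t_1,t_2,u)$ to $(t_1,t_2,v)$. If $v\in B_i$, the teeth at $v$ together with $G_v$ cover the removed segments, so $g(t_1,i,v)\in R^0_v$ for all $t_1$. For an edge $uv$ of $B_i$, the class of $\omega_{uv}(t_1,i)$ in $F$ is therefore independent of $t_1$. Call it $w(u,v)$.

In the same way, for $u,v\in\tau_j$ the class of $\omega_{uv}(j,t_2)$ in $\rho_{\tau_j}(F)$ is independent of $t_2$. Choosing $t_2=i$, where $B_i$ contains the edge $uv$, shows that this class is $\rho_{\tau_j}(w(u,v))$. For a common value of $t_2$, the three segments belonging to $\tau_j$ form a null-homotopic loop in one vertical line. This proves (4).

The paths $\omega_{uv}(-3/2,1)$ and $\omega_{uv}(-3/2,M)$ are constant at $q^+$ and $q^-$. Since $\pi_v^\pm$ lies in $R^0_v$, (5) follows from (6).

*A labelling gives a solution.* To *draw* $\gamma\in F^N$ on a vertical line means to define $g$ on it, between heights $1$ and $N$, as follows. At integer heights $g=o$. Between heights $v$ and $v+1$, $g$ follows a loop in $\Phi$ representing $\gamma_v^{-1}\gamma_{v+1}$.

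We first prove a filling statement. Consider a vertical plane with assigned set $Y=Y(H(\rho,S))$. Suppose that $\gamma$ and $\gamma'$ are drawn on two vertical lines of this plane and that
$$\rho(\gamma_u^{-1}\gamma_v)=\rho\big((\gamma'_u)^{-1}\gamma'_v\big)\quad\text{for all }u,v\in S. \tag{7}$$
We claim that $g$ extends to the strip between the lines with values in $Y$, so that the segment at each integer height $v$ is mapped into $Y(G_v)$.

Fix $u\in S$ and put $h_v=\gamma_v^{-1}\gamma_u(\gamma_u')^{-1}\gamma'_v$. Define $g$ on the horizontal segments, directed from the first line to the second, as follows.

- If $v\in S$, map the segment to $o$. In this case $\rho(h_v)=1$ by (7).
- If $v\notin S$, there is no tooth at $v$, so the rectangle $[v-\frac12,v+\frac12]\times[\frac32,3]$ and its mirror image lie in $Y$. Divert $\alpha$ and $\beta$ along the three inner sides of these rectangles. The diverted loops lie in $Y\cap Y(G_v)$ and are homotopic in $Y$ to the original ones. Map the segment to the word $h_v$ in the diverted loops.

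We have
$$\gamma_v^{-1}\gamma_{v+1}\,h_{v+1}=h_v\,(\gamma'_v)^{-1}\gamma'_{v+1}.$$
So the boundary of each rectangle between consecutive heights is mapped to a loop homotopic in $Y$ to an element of $\ker\rho$. Every such element is null-homotopic in $Y$. This is clear for $\rho_0$. The kernel of $\rho_1$ is normally generated by $\beta$, and for $\rho=\rho_1$ the set $Y$ contains the lower half of $D$. The case of $\rho_2$ is symmetric. Thus every rectangle can be filled, which proves the claim.

Now let $w$ satisfy (4) and (5). By Property 2.2(a), $\tau_j$ meets $B_i$ in at most one vertex or in one edge. Hence some forest contains $B_i$ and two edges of $\tau_j$. Choose $\gamma\in F^N$ with $\gamma_u^{-1}\gamma_v=w(u,v)$ on this forest, and draw it on the line $(t_1,t_2)=(j,i)$. Do this for all $j$ and $i$. Also draw $\gamma^+$ on the line $(0,1)$ and $\gamma^-$ on the line $(0,M)$.

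Condition (7) holds in each plane $t_2=i$, because $B_i$ is connected and (5) holds. It holds in each plane $t_1=j$ by (4). Fill all strips between consecutive lines.

Put $g=q^\pm$ on the two oblique planes. In the planes $t_2=1$ and $t_2=M$, map the segment at height $v$ from $t_1=0$ to $t_1=-3/2$ by $\pi_v^+$ and $\pi_v^-$ respectively. By (6), the rectangles between these segments can be filled in $\Phi$.

In each plane $t_1=j$ or $t_2=i$, the map $g$ is now defined on a rectangle. Extend it to the rest of that plane in $T$ by composing with the nearest-point map onto the rectangle. These extensions agree on intersections, and all points of height $v$ on the vertical planes are mapped into $Y(G_v)$.

The set $Y(G_v)$ is a rectangle with two notches, so it is homeomorphic to a rectangle. Tietze's theorem therefore extends $g$ to the plane $t_3=v$ with values in $Y(G_v)$. A second application extends $g$ to a map $T\to D$, which is a solution. □

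For an interval matrix $IC_0$, let $IC_\varepsilon$ be obtained by widening every entry, exact or not, by $\varepsilon$ on both sides.

**Property 2.4.** *From a plane problem one can compute a non-empty polytope $\{x\mid Ax\le b\}$, a rational $\varepsilon>0$, and an interval matrix $IC_0$ with three rows and three interval coefficients, all in the last row, such that the following are equivalent for every interval matrix $IC$ with $IC_0\subseteq IC\subseteq IC_\varepsilon$:*

*(i) the plane problem has a solution;*

*(ii) problem (1)-(3) with the data $A$, $IC$, $b$ has a continuous efficient rule;*

*(iii) it has a Lipschitz continuous efficient rule.*

**Proof.** *Construction.* Let $d_{ij}(s)$ be the distance, in the maximum norm, from $s$ to the $j$-th rectangle of $Y_i$. The functions
$$\varphi_i=\sum_j d_{ij},\qquad \psi_i=\max_j\sum_{l\ne j}d_{il}$$
are convex and piecewise linear. Their difference $h_i=\varphi_i-\psi_i$ is the distance to $Y_i$. Write $\ell_i(t)=n_i^Tt+c_i$, and let $R$ bound all $\varphi_i$ on $D$. The variables are $x=(s,a,a',u,z)$, and the constraints are
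$$s\in D,\quad \varphi_i(s)\le a_i\le R,\quad \psi_i(s)\le a_i',\quad 0\le u_i\le a_i-a_i',\quad z=\sum_i u_in_i .$$
They define a non-empty polytope. For $t\in T$, the rows of $C(t)$ are the objectives
$$s_1,\qquad s_2,\qquad t^Tz+\sum_i c_iu_i-\kappa\sum_i(a_i+a_i')-\Lambda(s_1+s_2),$$
where $\kappa>\max_i\max_T|\ell_i|$ and $\Lambda$ is chosen below. Put $IC_0=\{C(t)\mid t\in T\}$. Its only interval coefficients are those of the three components of $z$.

*The efficient set.* On the polytope, $t^Tz+\sum_i c_iu_i=\sum_i\ell_i(t)u_i$. Fix $s$ and put $\ell_i^+=\max(\ell_i(t),0)$. After maximization over $u_i$, index $i$ contributes $\ell_i^+(a_i-a_i')-\kappa(a_i+a'_i)$ to the third objective. This is strictly decreasing in $a_i$ and in $a_i'$. So the maximizers of the third objective for fixed $s$ are the feasible points satisfying, for all $i$,
$$a_i=\varphi_i(s),\quad a_i'=\psi_i(s),\quad u_i=h_i(s)\ \text{ if }\ell_i(t)>0,\quad u_i=0\ \text{ if }\ell_i(t)<0. \tag{8}$$
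The maximum is $V_t(s)-\Lambda(s_1+s_2)$, where $V_t=\sum_i(\ell_i^+h_i-\kappa\varphi_i-\kappa\psi_i)$. Take $\Lambda$ larger than a common Lipschitz constant of all $V_t$ in the $1$-norm.

If $x$ violates (8), it is dominated by a point with the same $s$. If $x$ satisfies (8) and a feasible $\tilde x$ has $C(t)\tilde x\ge C(t)x$, then $\tilde s\ge s$. The choice of $\Lambda$ forces $\tilde s=s$, and then $\tilde x$ satisfies (8). Hence (8) describes the efficient set.

If, in addition, $h_i(s)=0$ whenever $\ell_i(t)=0$, the same argument gives $\tilde x=x$. In that case
$$\text{no feasible direction } d\ne0 \text{ at } x \text{ satisfies } C(t)d\ge0. \tag{9}$$

*The choice of $\varepsilon$.* Choose a rational $\delta>0$ smaller than every positive number among the values $\min_{t\in T}\max_{i\in I}|\ell_i(t)|$, where $I$ runs over the non-empty index sets. Put $I(t)=\{i\mid |\ell_i(t)|\le\delta\}$. For each $t$, the sets $Z_i$ with $i\in I(t)$ then have a common point in $T$.

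For a vector $\sigma$ of signs $+,-,0$, let $T_\sigma$ consist of the $t\in T$ with $\ell_i(t)\ge\delta$ when $\sigma_i=+$ and $\ell_i(t)\le-\delta$ when $\sigma_i=-$. Let $X_\sigma$ consist of the feasible points with $a=\varphi(s)$, $a'=\psi(s)$ and
$$u_i=h_i(s)\ \text{ if }\sigma_i=+,\qquad u_i=0\ \text{ if }\sigma_i=-,\qquad h_i(s)=0\ \text{ if }\sigma_i=0 .$$
Then (9) holds on $T_\sigma\times X_\sigma$. Each $T_\sigma$ is compact, and a polytope has finitely many cones of feasible directions, all closed. So for some $\varepsilon>0$ and every $\sigma$, each $x\in X_\sigma$ is efficient for each matrix that is entrywise within $\varepsilon$ of some $C(t)$ with $t\in T_\sigma$. This statement is first-order and involves only the data of the plane problem. By (F2), we find such an $\varepsilon$ by testing $1,\frac12,\frac13,\dots$

*(ii) implies (i).* Restrict a rule to $IC_0$ and let $g(t)$ be its $s$-component. Every $t\in Z_i$ is a limit of points of $T$ with $\ell_i>0$ and of points with $\ell_i<0$. By (8) and continuity, $h_i(g(t))=u_i(t)=0$. Thus $g(t)\in Y_i$.

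*(i) implies (iii).* The sets $\{t'\mid I(t')\subseteq I(t)\}$, for $t\in T$, form an open cover of $T$. To each attach a point of $T$ lying on all $Z_i$ with $i\in I(t)$. Average these points by a partition of unity subordinate to the cover. Since each $Z_i$ is convex, this gives a continuous map $r:T\to T$ with $r(t)\in Z_i$ for $i\in I(t)$.

Replacing a solution $g$ by $g\circ r$, we may assume that $g(t)\in Y_i$ whenever $|\ell_i(t)|\le\delta$. Triangulate $D$ so that all $Y_i$ are subcomplexes. A simplicial approximation sends $t$ into the smallest closed simplex containing $g(t)$. So we may also assume that $g$ is piecewise linear.

Define $x(t)$ by
$$s=g(t),\quad a=\varphi(s),\quad a'=\psi(s),\quad u_i=h_i(s)\min(1,\ell_i^+/\delta),\quad z=\sum_i u_in_i .$$
This map is Lipschitz, and $(t,x(t))$ always lies in some $T_\sigma\times X_\sigma$. For $C\in IC$ let $C(t)$ be the entrywise nearest matrix of $IC_0$. By the choice of $\varepsilon$, the map $C\mapsto x(t)$ is a Lipschitz efficient rule.

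Finally, (iii) clearly implies (ii). □

**Theorem 2.5.** *The problem $\mathrm{CER}(k,p)$ is undecidable for all $k\ge3$ and $p\ge3$. With three objectives and exact $A$ and $b$, no algorithm decides the existence of a continuous efficient rule on either of the following classes:*

*(a) problems with three interval coefficients, all in one objective;*

*(b) problems in which every objective coefficient is an interval coefficient and the answer is unchanged by all sufficiently small changes of $\underline C$ and $\overline C$.*

**Proof.** Combine Properties 2.1, 2.3 and 2.4. Take $IC=IC_0$ for (a) and $IC=IC_{\varepsilon/2}$ for (b). For $k>3$, add zero objectives to the problems in (a). □

**Corollary 2.6.** *There is no computable function $\theta$ such that every instance of $\mathrm{CER}(3,3)$ of encoding length $\nu$ that has a Lipschitz efficient rule has one with constant at most $\theta(\nu)$, in the maximum norms.*

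**Proof.** Suppose that $\theta$ exists. Given a word system, construct the problem with $IC=IC_0$ and let $\nu$ be its length. List the rational points $t^1,t^2,\dots$ of $T$. For $l=1,2,\dots$, test by (F2) whether there are points $x^1,\dots,x^l$, with $x^i$ efficient for $C(t^i)$, such that
$$\|x^i-x^j\|\le\theta(\nu)\,\|t^i-t^j\|\quad\text{for all } i,j\le l.$$

If the system is solvable, every test succeeds by Property 2.4. Conversely, suppose that every test succeeds. The efficient sets are compact, so a diagonal argument gives a Lipschitz efficient selection on the rational points. It extends continuously to $T$. The proof that (ii) implies (i) needs efficiency only on a dense set, so the system is solvable.

Running the tests in parallel with a search for a solution of the word system would therefore decide solvability, contrary to Property 2.1. □

**Remark 2.1.** The obstruction in these problems is global. In Property 2.3, the sets assigned to the planes through any $t\in T$ have a common point, namely $o$, $q^+$ or $q^-$. By (9), every matrix of $IC_0$ has a neighbourhood on which one fixed solution is efficient. What cannot be decided is whether the local choices can be joined continuously.

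### 2.2. Two Special Cases

We now treat $k\le2$ and $p\le2$, with intervals allowed in both $C$ and $b$. Let $\mathcal I(C)$ be the family of sets $I\subseteq\{1,\dots,m\}$ for which $y^TA=\lambda^TC$ has a solution with $\lambda>0$, $y\ge0$ and $y_i=0$ outside $I$. Weighted-sum scalarization and complementary slackness give
$$E(C,b)=\bigcup_{I\in\mathcal I(C)}S(I,b),\qquad S(I,b)=\{x\in L(b)\mid (Ax)_i=b_i\text{ for } i\in I\}. \tag{10}$$
This is the formula of Tu [20,22], who keeps only the minimal members of $\mathcal I(C)$. We use the fact that $\mathcal I(C)$ does not depend on $b$.

By (F2), compute a triangulation of $IC$ such that $\mathcal I(C)$ is constant on each open simplex. For a closed simplex $\sigma$, let $\mathcal I_\sigma$ and $E_\sigma(b)$ be the values of $\mathcal I(C)$ and $E(C,b)$ on its relative interior. Put
$$E^*_\sigma(b)=\bigcap_{\sigma'\supseteq\sigma}E_{\sigma'}(b).$$
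By (10), the graph of $E^*_\sigma$ is a computable finite union of polytopes.

Let $\Gamma_\sigma$ be the space of continuous maps $\xi:ib\to R^n$ with $\xi(b)\in E^*_\sigma(b)$ for all $b$, with the supremum norm. If $\sigma\subseteq\sigma'$, then $\Gamma_\sigma\subseteq\Gamma_{\sigma'}$. Since $ib$ is compact, a map $f$ on $IC\times ib$ is continuous exactly when $C\mapsto f(C,\cdot)$ is a continuous map into the space of continuous functions on $ib$.

**Property 2.7.** *A continuous map $f:IC\times ib\to R^n$ is an efficient rule if and only if $f(C,\cdot)\in\Gamma_\sigma$ for every simplex $\sigma$ and every $C\in\sigma$.*

**Proof.** Sufficiency is clear. For necessity, let $C\in\sigma\subseteq\sigma'$. Then $C$ is a limit of relatively interior points of $\sigma'$, and $E_{\sigma'}(b)$ is closed. Hence $f(C,b)\in E_{\sigma'}(b)$. □

The next property is a parametric form of the known contractibility of efficient sets; see Peleg [16] and Luc [11].

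**Property 2.8.** *If $\sigma$ is a maximal simplex, then $\Gamma_\sigma$ is non-empty and contractible.*

**Proof.** Fix $C$ in the relative interior of $\sigma$, and let $e=(1,\dots,1)^T$. For $x\in L(b)$, let $r_\sigma(b,x)$ be the point nearest to $x$ in the optimal set of
$$\max\{e^TCx'\mid Ax'\le b,\ Cx'\ge Cx\}.$$
Applying (F3) to the optimal value and then to the optimal set shows that $r_\sigma$ is continuous. Its values are efficient, and $r_\sigma(b,x)=x$ when $x$ is efficient. Thus $\xi\mapsto r_\sigma(\cdot,\xi(\cdot))$ retracts the set of continuous selections of $L$ onto $\Gamma_\sigma$. That set is convex, and it is non-empty by (F3). □

For each $\sigma$ fix a matrix $C_\sigma$ with algebraic entries in its relative interior, and let $c_\sigma$ be its first row. Put $W_\sigma(b)=\{c_\sigma x\mid x\in E^*_\sigma(b)\}$. The graph of $W_\sigma$ is a finite union of polytopes in $ib\times R$. Compute a linear triangulation $\Delta_\sigma$ of $ib$ such that, over each open simplex, this graph is a disjoint union of bands $l(b)\le z\le u(b)$ with affine $l$ and $u$.

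**Property 2.9.** *Let $k\le2$, and let $\sigma$ be any simplex.*

*(a) For $z\in W_\sigma(b)$, the set $\{x\in E^*_\sigma(b)\mid c_\sigma x=z\}$ is a polytope. Its point $\mu_\sigma(b,z)$ of least Euclidean norm is continuous in $(b,z)$.*

*(b) Two maps $\xi,\xi'\in\Gamma_\sigma$ lie in the same path component if and only if the segment between $c_\sigma\xi(b)$ and $c_\sigma\xi'(b)$ lies in $W_\sigma(b)$ for every $b$.*

*(c) Each path component of $\Gamma_\sigma$ is contractible and contains a map $\mu_\sigma(\cdot,\zeta(\cdot))$ with $\zeta$ affine on every simplex of $\Delta_\sigma$.*

**Proof.** Let $N_0=\{d\mid Cd=0\text{ for all }C\in IC\}$. Take $x,x'\in E^*_\sigma(b)$ with $c_\sigma x=c_\sigma x'$, and put $d=x-x'$. Both points are efficient for $C_\sigma$ and $k\le2$, so $C_\sigma d=0$.

By the definition of $E^*_\sigma$, both points are efficient for all matrices of $IC$ near $C_\sigma$. Suppose that $d_j\ne0$ and that column $j$ contains an interval coefficient. A small change of that coefficient alone gives a matrix $C\in IC$ for which $Cd$ has exactly one non-zero entry. One of the points then dominates the other, a contradiction. So $d_j=0$ in all such columns, and $d\in N_0$.

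Conversely, a feasible point that differs from $x$ by an element of $N_0$ belongs to $E^*_\sigma(b)$ and has the same value of $c_\sigma$. Hence the set in (a) is $L(b)\cap(x+N_0)$.

Let $\Pi$ be the orthogonal projection onto $N_0^\perp$. The map $(b,\Pi x)\mapsto(b,c_\sigma x)$, for $x\in E^*_\sigma(b)$, is a continuous bijection from a compact set onto the graph of $W_\sigma$. Therefore $\Pi x$ is a continuous function of $(b,z)$, and (F3) gives (a).

Let $\Gamma'$ be the space of continuous selections of $W_\sigma$. The map $\xi\mapsto c_\sigma\xi$ from $\Gamma_\sigma$ to $\Gamma'$ has the continuous right inverse $\zeta\mapsto\mu_\sigma(\cdot,\zeta(\cdot))$. By (a), the segment from $\xi$ to $\mu_\sigma(\cdot,c_\sigma\xi(\cdot))$ stays in $\Gamma_\sigma$. So the two maps are homotopy inverses.

If $\zeta$ and $\zeta'$ are joined by a path in $\Gamma'$, then for each $b$ their values lie in the same component of $W_\sigma(b)$, which is an interval. Conversely, this condition makes the linear homotopy a path in $\Gamma'$. This proves (b). It also shows that the path components of $\Gamma'$ are convex, so those of $\Gamma_\sigma$ are contractible.

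Over an open simplex of $\Delta_\sigma$, the graph of any $\zeta\in\Gamma'$ is connected and hence lies in one band. By continuity, the inequalities of this band hold at the vertices of the simplex. The piecewise affine interpolant of $\zeta$ therefore lies in the same bands, and hence in the same path component. This proves (c). □

**Theorem 2.10.** *Let $k\le2$ or $p\le2$. An instance of $\mathrm{CER}(k,p)$ has a continuous efficient rule if and only if the following condition holds:*

*(V) one can choose $\xi_v\in\Gamma_v$ for every vertex $v$ of the triangulation of $IC$ so that, for every edge $vw$, the maps $\xi_v$ and $\xi_w$ are joined by a path in $\Gamma_{vw}$.*

*In these cases (V) can be tested by an algorithm, so $\mathrm{CER}(k,p)$ is decidable.*

**Proof.** Necessity follows from Property 2.7. Conversely, (V) defines $C\mapsto f(C,\cdot)$ on all vertices and edges. We extend it over the other simplices in order of dimension. The boundary of such a simplex $\sigma$ is connected, so it is mapped into one path component of $\Gamma_\sigma$. For $k\le2$ this component is contractible by Property 2.9. For $p\le2$ the simplex is a maximal triangle, and Property 2.8 applies. So the map extends over $\sigma$ with values in $\Gamma_\sigma$. By Property 2.7 the result is a rule.

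It remains to test (V). Note that $\xi_v$ may be replaced by any map in its path component of $\Gamma_v$.

Let $k\le2$. By Property 2.9(c), we may take $\xi_v=\mu_v(\cdot,\zeta_v(\cdot))$, where $\zeta_v$ is determined by its values at the finitely many vertices of $\Delta_v$. The map $\mu_v$ is semialgebraic. By Property 2.9(b), condition (V) becomes a first-order sentence in these values, and (F2) decides it.

Let $p\le2$. If $IC$ is a point, (V) holds by Property 2.8. If $ib$ is a point, each $\Gamma_\sigma$ is a finite union of polytopes. We then compute the components of these sets and try all choices.

In the remaining case both $IC$ and $ib$ are segments. Every edge is maximal, so by Property 2.8 condition (V) only requires each $\Gamma_v$ to be non-empty. Let the graph of $E^*_v$ be a union of $\nu$ polytopes. We claim that a non-empty $\Gamma_v$ contains a piecewise affine map with at most $\nu$ pieces.

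Take $\xi\in\Gamma_v$, and let $b^0$ be the left end of $ib$. Let $b^1$ be the last point such that $(b^0,\xi(b^0))$ and $(b^1,\xi(b^1))$ lie in a common polytope. There are finitely many polytopes and they are closed, so $b^1$ lies strictly to the right of $b^0$. Replace this part of the graph by the chord and repeat from $b^1$. The polytope just used contains no later point of the graph of $\xi$, so it is never used again. This proves the claim, and (F2) decides whether such a map exists. □

Let $E_c$ be the set of all values of all continuous efficient rules. It is a subset of the possibly efficient set, and it has only two possible forms.

**Corollary 2.11.** *For arbitrary $k$ and $p$, either $E_c=\varnothing$ or*
$$E_c=\bigcup_{\sigma\text{ maximal}}\ \bigcup_{I\in\mathcal I_\sigma}\ \bigcup_{b\in ib}S(I,b). \tag{11}$$
*The right-hand side is a computable, non-empty, finite union of polytopes. An algorithm that finds $E_c$ as a list of polytopes for all instances of $\mathrm{CER}(k,p)$ exists if and only if $k\le2$ or $p\le2$.*

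**Proof.** By Property 2.7 and (10), $E_c$ is contained in the right-hand side. Conversely, suppose that a rule $f$ exists, and let $x^0\in E_\sigma(b^0)$ with $\sigma$ maximal. Let $\xi(b)$ be the point of $L(b)$ nearest to $x^0$. Choose a continuous $\chi:IC\to[0,1]$ that vanishes outside the relative interior of $\sigma$ and equals $1$ at $C_\sigma$. On $\sigma\times ib$ replace $f$ by
$$r_\sigma\big(b,\ (1-\chi(C))f(C,b)+\chi(C)\xi(b)\big).$$
This agrees with $f$ wherever $\chi=0$. So we obtain a continuous efficient rule with value $x^0$ at $(C_\sigma,b^0)$, which proves (11).

Each set $\bigcup_b S(I,b)$ is the projection of a polytope in the variables $(b,x)$. The last assertion now follows from Theorems 2.5 and 2.10. □

## 3. Conclusions

For rational IMOLP problems with an exact constraint matrix and non-empty bounded feasible sets, the existence of a continuous efficient rule is decidable exactly when there are at most two objectives or at most two interval coefficients. The possibly efficient set of such a problem can always be computed. The part of it reached by continuous rules has a formula of the same kind, but from three objectives and three interval coefficients on, no general method can tell whether this part is empty.

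The negative results apply also to any class that allows interval constraint matrices, since exact matrices are a special case. They use problems with unboundedly many variables and constraints. The positive results establish decidability, and no polynomial running time is claimed. Decidability for an interval constraint matrix with two objectives, or with two interval coefficients, is not settled here.
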